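# Eventual Linear Ranking Functions for Multi-Path Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagnara and Mesnard showed how to decide whether a single-path rational loop has an eventual linear ranking function. Ben-Amram and Genaim later solved this problem in polynomial time, for any number of phases given in unary. We remove the single-path hypothesis and give a decision procedure for rational and integer loops with any number of paths, where the functions sought may have real coefficients. When the numbers of paths and phases are fixed and at least two, the problem is NP-complete for rational loops and $\Sigma_2^p$-complete for integer loops. When one of these numbers is unbounded and the other is at least two, it is $\exists\mathbb R$-complete for rational loops. In that regime, requiring rational coefficients makes the problem equivalent to Hilbert's tenth problem over $\mathbb Q$, which a recent preprint shows to be undecidable.

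## 1. Introduction

Termination provers typically reduce a program to loops described by linear constraints, and then search for ranking functions. If the body of a loop contains a conditional, the loop has several paths. A *loop with $m$ paths* over the variables $\mathbf x=(x_1,\dots,x_n)$ is a set of constraint logic programming rules
$$
p(\mathbf x)\leftarrow c_j(\mathbf x,\mathbf x'),\ p(\mathbf x')\qquad(1\le j\le m),
$$
where each $c_j$ is a conjunction of non-strict linear inequalities with rational coefficients. The variables range over a domain $\mathbb D$, which is $\mathbb Q$ for *rational* loops and $\mathbb Z$ for *integer* loops.

Suppose that a linear function $f$ grows by at least $1$ at every iteration. An *eventual* linear or affine ranking function [1] needs to be nonnegative and decreasing only once $f$ has passed some threshold. The main theorem of Bagnara and Mesnard states that their Algorithm 2 decides whether such a pair of functions exists, when $m=1$ and $\mathbb D=\mathbb Q$.

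Iterating the idea gives termination arguments with $d$ phases, the original case being $d=2$. Throughout the paper, the *depth* $d$ is fixed or is given in unary. For $m=1$ the complexity of finding such arguments is known [5], and it does not matter whether their coefficients are rational or real.

We treat any number of paths. For real coefficients the results are as follows.

| | rational loops | integer loops |
|---|---|---|
| $m=1$ (known [5]) | P | coNP-complete |
| $m,d\ge2$, both fixed | NP-complete | $\Sigma_2^p$-complete |
| $m$ or $d$ unbounded, the other at least 2 | $\exists\mathbb R$-complete | in PSPACE; $\exists\mathbb R$-hard and $\Sigma_2^p$-hard |

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. Membership in $\exists\mathbb R$ follows from [10]. To our knowledge the other statements in the last two rows are new, including decidability for integer loops.

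For rational coefficients, as used in [1], the problems of the last row are equivalent to Hilbert's tenth problem over $\mathbb Q$. This holds already for two phases, and also already for two paths. For two phases we further show that detection for rational loops with a fixed number $m\ge2$ of paths is equivalent to linear programming with $2m-2$ non-linear parameters.

Section 2 gives the definitions and characterizes the functions we seek. Section 3 presents the decision procedure, and Section 4 proves the lower bounds and the classification. Section 5 discusses related work and Section 6 concludes.

## 2. Eventual Linear Ranking Functions

Following [2], we write a transition as $(\mathbf x,\boldsymbol\delta)$, where $\boldsymbol\delta=\mathbf x'-\mathbf x$. Path $j$ is then a rational polyhedron $P_j\subseteq\mathbb R^{2n}$, and its set of transitions is $T_j=P_j\cap\mathbb D^{2n}$. The coefficients of the functions we seek lie in a field $\mathbb F$, which is $\mathbb Q$ or $\mathbb R$.

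**Definition 2.1.** A *certificate of depth $d$* over $\mathbb F$ is a tuple $(f_1,\dots,f_d)$ of linear forms with coefficients in $\mathbb F$ for which there is a threshold $k$ such that every transition $(\mathbf x,\boldsymbol\delta)$ satisfies:

1. for each $i\le d$, if $f_l(\mathbf x)\ge k$ for all $l<i$, then $f_i(\boldsymbol\delta)\ge1$;
2. $f_l(\mathbf x)<k$ for some $l\le d$.

The *detection problem* asks whether a given loop has such a certificate.

A certificate proves termination. On an infinite run $f_1$ would eventually stay above $k$, then so would $f_2$, and so on, contradicting condition 2. Both conditions are preserved when $k$ grows. We may therefore choose a separate threshold for each condition and each path.

**Remark 2.2.** If $(f_1,f_2)$ is a certificate, then $k-f_2$ is an eventual affine ranking function with increasing function $f_1$. Conversely, if $c-f_2$ is such a function, then $(f_1,f_2)$ is a certificate for large $k>c$. In the same way, certificates of depth $d$ correspond to the multiphase ranking functions $\langle k-f_1,\dots,k-f_d\rangle$ of [5, 10]. Ranking functions without a constant term are covered in Remark 4.8.

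**Example 2.3.** Consider the loop with guard $z\ge0,\ w\ge0$ that sets $x'=x+1$, $y'=y+1$ and performs one of the two updates
$$
z'=z-x,\ \ w'=w-y\qquad\text{or}\qquad z'=z-y,\ \ w'=w-2x .
$$
The function $f=\sqrt2\,x+y$ is increasing. The function $\rho=\sqrt2\,z+w$ is nonnegative. It decreases by $f$ on the first path and by $\sqrt2 f$ on the second. Hence $\rho$ is an eventual linear ranking function from the threshold $1$. We shall see that irrational coefficients are unavoidable here.

### 2.1 Farkas' Lemma with a Threshold

Let $P=\{\mathbf z: M\mathbf z\ge\mathbf b\}\subseteq\mathbb R^N$ be a rational polyhedron such that $T=P\cap\mathbb D^N$ is nonempty. Let $K=\{\mathbf z:M\mathbf z\ge0\}$ be its recession cone. The *hull* $\bar P$ is $P$ if $\mathbb D=\mathbb Q$, and the convex hull of $T$ if $\mathbb D=\mathbb Z$. We use the following standard facts [15, Chapters 7, 8, 16, 17].

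- The hull is a computable rational polyhedron with recession cone $K$. It can be defined by inequalities each of which has size polynomial in that of $(M,\mathbf b)$.
- An affine function is nonnegative on $T$ if and only if it is nonnegative on $\bar P$.
- A linear form is bounded below on $P$, or on $\bar P$, if and only if it is nonnegative on $K$.

**Lemma 2.4.** Let $g_1,\dots,g_r$ be linear forms and $h$ an affine function with linear part $h_0$, all with coefficients in $\mathbb F$. The formula
$$
\exists k\ \forall\mathbf z\in T:\quad g_1(\mathbf z)\ge k\land\dots\land g_r(\mathbf z)\ge k\implies h(\mathbf z)\ge0
$$
holds if and only if one of the following does:

- **(A)** $\sum_l\lambda_lg_l\le0$ on $K$, for some nonzero $\boldsymbol\lambda\in\mathbb F_{\ge0}^r$;
- **(B)** $h\ge0$ on $\bar P$;
- **(C)** $h_0\ge\sum_l\lambda_lg_l$ on $K$, for some nonzero $\boldsymbol\lambda\in\mathbb F_{\ge0}^r$.

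*Proof.* The case $r=0$ is immediate, so let $r\ge1$.

($\Longleftarrow$) Under (A), $\sum\lambda_lg_l$ is bounded above on $P$, so the premise is false for large $k$. Case (B) is clear. Under (C), $h-\sum\lambda_lg_l\ge-c$ on $P$ for some $c$. The premise then gives $h\ge k\sum\lambda_l-c$, which is nonnegative for large $k$.

($\Longrightarrow$) Let $U=\{\mathbf z\in K: g_l(\mathbf z)>0\text{ for all }l\}$. Suppose first that no $\mathbf z\in U$ has $h_0(\mathbf z)\le0$. Motzkin's transposition theorem [15, Corollary 7.1k] gives $\theta\ge0$ and a nonzero $\boldsymbol\lambda\ge0$, with entries in $\mathbb F$, such that $\theta h_0\ge\sum\lambda_lg_l$ on $K$. This yields (A) if $\theta=0$, and (C) otherwise.

Now suppose that some $\mathbf z\in U$ has $h_0(\mathbf z)\le0$. We claim that $\mathbf z$ can be chosen rational. If $h_0$ is negative somewhere on $U$, this follows from the density of the rational points in $K$. Otherwise $h_0\ge0$ on $U$ and $h_0(\mathbf z)=0$. For any $\mathbf z'\in K$ we have $\mathbf z+\varepsilon\mathbf z'\in U$ for small $\varepsilon>0$, so $h_0(\mathbf z')\ge0$. Thus $K\cap\{h_0=0\}$ is a face of $K$. It is therefore a rational cone, even if $h_0$ is irrational, and density in this face proves the claim.

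Scale $\mathbf z$ to an integer vector. For any $\mathbf y\in T$ and any large integer $t$, the point $\mathbf y+t\mathbf z$ lies in $T$ and satisfies the premise. Hence $h(\mathbf y)\ge h(\mathbf y+t\mathbf z)\ge0$, which gives (B). ∎

### 2.2 Verification

Write $K_j$ and $\bar P_j$ for the recession cone and the hull of path $j$.

**Proposition 2.5.** A tuple $(f_1,\dots,f_d)$ over $\mathbb F$ is a certificate if and only if, for each $j$ with $T_j\ne\emptyset$, there are an index $e_j\in\{1,\dots,d\}$ and *multipliers* $\lambda_{j,i,l},\mu_{j,l}\in\mathbb F_{\ge0}$ such that:

- **(DEC)** for each $i\le e_j$, either all $\lambda_{j,i,l}$ with $l<i$ are zero and $f_i(\boldsymbol\delta)\ge1$ on $\bar P_j$, or they are not all zero and
$$
f_i(\boldsymbol\delta)\ge\sum_{l<i}\lambda_{j,i,l}f_l(\mathbf x)\quad\text{on }K_j;\tag{1}
$$
- **(POS)** $f_{e_j}(\mathbf x)+\sum_{l<e_j}\mu_{j,l}f_l(\mathbf x)\le0$ on $K_j$.

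In that case $(f_1,\dots,f_{e_j})$ is a certificate for path $j$ alone.

*Proof.* ($\Longrightarrow$) Condition 2 is the formula of Lemma 2.4 with $h=-1$. Alternative (B) fails, so some nonzero nonnegative combination of $f_1(\mathbf x),\dots,f_d(\mathbf x)$ is nonpositive on $K_j$. Let $e_j$ be least such that $f_1,\dots,f_{e_j}$ have such a combination. The coefficient of $f_{e_j}$ is then positive, which gives (POS).

For $i\le e_j$, apply the lemma to condition 1. Minimality of $e_j$ excludes (A), and (B) and (C) are the two cases of (DEC).

($\Longleftarrow$) By the lemma, (DEC) gives condition 1 on $T_j$ for $i\le e_j$. By (POS), for large $k$ no transition in $T_j$ has $f_l(\mathbf x)\ge k$ for all $l\le e_j$. This gives condition 1 for $i>e_j$, condition 2, and the last assertion. ∎

Inequality (1) holds in the first case of (DEC) too, because a form that is bounded below on $\bar P_j$ is nonnegative on $K_j$. We abbreviate $\lambda_{j,i+1,i}$ to $\nu_{j,i}$. When $d=2$ we write $\nu_j$ for $\nu_{j,1}$ and $\mu_j$ for $\mu_{j,1}$.

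The conditions of the proposition depend only on the hulls, which gives the following.

**Corollary 2.6.** An integer loop has the same certificates, over $\mathbb Q$ and over $\mathbb R$, as the rational loop formed by the hulls of its nonempty paths.

**Example 2.7.** Let $(f_1,f_2)$ be any certificate for Example 2.3, over either domain. Since $x$ and $y$ are unconstrained, the bound $f_1(\boldsymbol\delta)\ge1$ forces $f_1=ax+by$ with $a+b\ge1$. So $f_1(\mathbf x)$ is positive somewhere on each $K_j$, and $e_1=e_2=2$.

Taking $z=w=0$ in (POS) shows that $f_2=-\mu_1f_1-\gamma z-\eta w$ for some $\gamma,\eta$. Then (1) gives
$$
(\gamma,\eta)=\nu_1(a,b),\qquad(2\eta,\gamma)=\nu_2(a,b).
$$
If $\nu_1=0$, then $f_2(\boldsymbol\delta)=-\mu_1(a+b)\le0$ on path 1, contrary to (DEC). Hence $(2b,a)$ is a multiple of $(a,b)$, that is, $a^2=2b^2$. The loop has no certificate of depth 2 over $\mathbb Q$.

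## 3. Detection

### 3.1 Reduction to Parametric Systems

The only non-linear terms in Proposition 2.5 are products of one multiplier and one coefficient.

**Definition 3.1.** A *system with $r$ parameters* has the form
$$
(M_0+\alpha_1M_1+\dots+\alpha_rM_r)\,\mathbf u\ge\mathbf b,
$$
where the matrices $M_i$ and the vector $\mathbf b$ are rational. A *solution over $\mathbb F$* consists of parameters $\alpha_1,\dots,\alpha_r\in\mathbb F_{>0}$ and values in $\mathbb F$ for the *unknowns* $\mathbf u$.

A *pattern* chooses $e_j$ for each nonempty path and specifies which multipliers are zero. The number of patterns is bounded in terms of $m$ and $d$.

Once a pattern is chosen, each condition of Proposition 2.5 says that an affine function is nonnegative on a known nonempty polyhedron. Farkas' Lemma turns these conditions into a system as in Definition 3.1. Its parameters are the nonzero multipliers, of which there are at most $md^2$. Its unknowns are the coefficients of the $f_i$ and the Farkas coefficients.

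For $d=2$ there are at most $2m$ multipliers, and two of them can be eliminated.

**Lemma 3.2.** If a loop with $m$ paths has a certificate of depth 2 over $\mathbb F$, then it has one with at most $2m-1$ nonzero multipliers, one of which equals $1$ if there are any.

*Proof.* Paths with $e_j=1$ have no multipliers and impose no condition on $f_2$. Suppose that some path has $e_j=2$, and let $\mu$ be the least $\mu_j$ among such paths. Replace $f_2$ by $f_2+\mu f_1$ and each $\mu_j$ by $\mu_j-\mu$. This preserves (POS). It also preserves (DEC), since $f_1(\boldsymbol\delta)\ge0$ on $\bar P_j$ and on $K_j$. At least one multiplier is now zero.

If some multiplier $\theta$ is nonzero, put $c=\max(1,\theta)$ and pass to $(cf_1,\,cf_2/\theta)$. Both scale factors are at least $1$, so the conditions hold with all multipliers divided by $\theta$. ∎

### 3.2 Fully Automated Detection

> **Algorithm 1.** Existence of a certificate with real coefficients
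>
> **Require:** a rational or integer loop with $m$ paths, and a depth $d$.
>
> **Ensure:** returns **true** if and only if there is a certificate of depth $d$ over $\mathbb R$.
>
> 1. Discard the paths with $T_j=\emptyset$ and compute the hulls of the others.
> 2. Build the parametric system of each pattern.
> 3. If $d=2$, keep only the systems with at most $2m-1$ parameters. In each of them that has a parameter, set one parameter to $1$.
> 4. Return **true** if some system has a solution over $\mathbb R$, and **false** otherwise.

**Theorem 3.3.** Algorithm 1 decides the existence of a certificate of depth $d$ over $\mathbb R$, for rational and integer loops with any number of paths. A certificate over $\mathbb Q$ exists if and only if one of the systems tested has a solution over $\mathbb Q$. For $d=2$, these systems have at most $2m-2$ parameters.

*Proof.* Apply Proposition 2.5, Farkas' Lemma over $\mathbb F$, and Lemma 3.2, whose proof can normalize any chosen nonzero multiplier. Step 4 is effective because the existential theory of the reals is decidable. ∎

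For $m=1$ and $d=2$ no parameter remains. We thus recover the theorem of [1] for affine functions, with the polynomial running time of [5].

### 3.3 Complexity

We write $\mathrm{H10}(\mathbb Q)$ for the problem of deciding whether a multivariate polynomial with integer coefficients has a rational zero.

**Proposition 3.4.**

1. For $\mathbb F=\mathbb R$ and rational loops, detection is in $\exists\mathbb R$. It is in NP if $m$ and $d$ are fixed.
2. For $\mathbb F=\mathbb R$ and integer loops, detection is in PSPACE. It is in $\Sigma_2^p$ if $m$ and $d$ are fixed.
3. For $\mathbb F=\mathbb Q$ and either domain, detection reduces computably to $\mathrm{H10}(\mathbb Q)$.

*Proof.* *Part 1.* Write the choices in Proposition 2.5 as disjunctions and apply Farkas' Lemma. The result is an existential sentence of polynomial size over the ordered field $\mathbb F$.

For fixed $m$ and $d$, it suffices to show that solvability of a system $M(\boldsymbol\alpha)\mathbf u\ge\mathbf b$ with a fixed number of parameters is in NP. For given $\boldsymbol\alpha$, a feasible system has a basic solution. Such a solution is obtained by solving a nonsingular square subsystem, possibly empty, with equality and setting the other unknowns to zero.

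Guess the rows and columns of this subsystem. Cramer's rule gives $\mathbf u=\mathbf w(\boldsymbol\alpha)/\Delta(\boldsymbol\alpha)$. These polynomials have a fixed number of variables and can be computed in polynomial time by interpolation. It remains to test
$$
\exists\boldsymbol\alpha>0:\quad\Delta\ne0\ \land\ \Delta\cdot(M\mathbf w-\Delta\mathbf b)\ge0 .
$$
Existential sentences with a fixed number of real variables and densely encoded polynomials are decidable in polynomial time [14].

*Part 2.* For each path, guess at most $(2n+1)d$ rational inequalities of polynomial size. Check in coNP that they hold on $T_j$, and add them to $P_j$ to obtain $\tilde P_j$. Then apply Part 1 to the rational loop with paths $\tilde P_j$. This is sound because $T_j\subseteq\tilde P_j$.

For completeness, take a certificate of the integer loop. If $T_j=\emptyset$, guess $0\ge1$. Otherwise (DEC) uses at most $d$ inequalities valid on $\bar P_j$. By Farkas' Lemma and Carathéodory's theorem, each follows from at most $2n+1$ defining inequalities of $\bar P_j$. Guess those. Since $\bar P_j\subseteq\tilde P_j\subseteq P_j$, the recession cone of $\tilde P_j$ is $K_j$. So (DEC) and (POS) hold for $\tilde P_j$.

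For fixed $m,d$ this is a $\Sigma_2^p$ procedure. In general it runs in PSPACE, because $\exists\mathbb R\subseteq\mathrm{PSPACE}$ [8].

*Part 3.* Compute the hulls and form the sentence of Part 1 over $\mathbb Q$. A rational is nonnegative exactly when it is a sum of four rational squares, and nonzero exactly when it has an inverse. Conjunctions and disjunctions of equations become single equations by taking sums of squares and products. ∎

## 4. Lower Bounds

### 4.1 From Parametric Systems to Loops

We now reverse the reduction of Section 3.1. The coefficients of $f_1$ will hold the unknowns of a given system, and ratios of multipliers from different paths will be its parameters.

**Proposition 4.1.** Let $m,d\ge2$, and let $S$ be a system with $(m-1)(d-1)$ parameters. In time polynomial in $m$, $d$ and the size of $S$, one can build a loop with $m$ paths that has a certificate of depth $d$ over $\mathbb F$ if and only if $S$ has a solution over $\mathbb F$. The same loop works for both choices of $\mathbb D$ and of $\mathbb F$.

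*Proof.* Name the parameters $\alpha_{j,i}$, for $2\le j\le m$ and $1\le i<d$. For each unknown $u$ of $S$, introduce unknowns $a_{j,i,u}$ and $p_{j,i,u}$. Replace each product $\alpha_{j,i}u$ by $p_{j,i,u}$, and add the equations $a_{j,i,u}=u$. Write the resulting linear system $S'$ as inequalities $\sum_vc_{h,v}v\ge b_h$ with integer coefficients. The solutions of $S$ correspond to the solutions of $S'$ in which
$$
p_{j,i,u}=\alpha_{j,i}\,a_{j,i,u}\quad\text{for all }j,i,u,\qquad\text{with }\alpha_{j,i}>0.\tag{2}
$$

*The loop.* We identify each program variable $v$ with its unit vector. Thus $f(v)$ is the coefficient of $v$ in $f$, while $x_v$ is the value of $v$ in the state $\mathbf x$. Each variable is *owned* by at most one path, and each owned variable $v$ has an associated vector $s(v)$.

A *wire of type* $(j_1,\dots,j_{d-1})$ is a sequence of variables $v_1,\dots,v_d$. For $i<d$, the variable $v_i$ is owned by path $j_i$ and $s(v_i)=v_{i+1}$. The last variable $v_d$ has no owner. The loop has the following variables:

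- for each path $j$, a wire of type $(j,\dots,j)$ starting at a variable $t_j$;
- for each unknown $u$ of $S$, a wire of type $(1,\dots,1)$ starting at $u$;
- for each $(j,i,u)$, a wire starting at $a_{j,i,u}$ whose type has $j$ in position $i$ and $1$ elsewhere;
- for each $(j,i,u)$, a wire of type $(1,\dots,1)$ starting at $p_{j,i,u}$, which shares its last variable with the wire of $a_{j,i,u}$;
- for each inequality $h$ of $S'$, a variable $z_h$ owned by path 1, with $s(z_h)=\sum_vc_{h,v}v-b_ht_1$.

The wires are otherwise disjoint. The guard of path $j$ requires $x_v=0$ for every $v$ that it does not own. Path 1 also requires $x_{z_h}\ge0$ for all $h$. The update of path $j$ is
$$
\boldsymbol\delta=t_j+\sum_{v\text{ owned by }j}x_v\,s(v).
$$
The cone $K_j$ is obtained by deleting the constant term $t_j$.

*From a solution to a certificate.* Put $\nu_{1,i}=1$, and $\nu_{j,i}=\alpha_{j,i}$ for $j\ge2$. Let $f_1(t_j)=1$ for all $j$. For each unknown $v$ of $S'$, let $f_1(v)$ be its value in the solution. Along each wire put
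$$
f_{i+1}(v_{i+1})=\nu_{j_i,i}\,f_i(v_i).
$$
By (2), this is consistent at the shared variables. Set all other coefficients to zero. On path $j$ we then have
$$
f_1(\boldsymbol\delta)=1+\sum_hx_{z_h}f_1(s(z_h))\ge1,\qquad
f_{i+1}(\boldsymbol\delta)=\nu_{j,i}f_i(\mathbf x),\qquad
f_d(\mathbf x)=0 .
$$
So $(f_1,\dots,f_d)$ is a certificate for any $k\ge\max_{j,i}1/\nu_{j,i}$.

*From a certificate to a solution.* Take indices and multipliers as in Proposition 2.5. The transition of path 1 from $\mathbf x=0$ gives $f_1(t_1)\ge1$. Inequality (1) with $i=1$ gives $f_1(s(z_h))\ge0$. Hence the numbers
$$
f_1(v)/f_1(t_1)\tag{3}
$$
solve $S'$. It remains to prove (2).

A wire variable $v$ owned by path $j$ can take either sign in $K_j$. So (1) gives
$$
f_i(s(v))=\sum_{l<i}\lambda_{j,i,l}f_l(v)\qquad(i\le e_j).\tag{4}
$$
Consider the wire $v_1,\dots,v_d$ starting at $t_j$. Induction on $i$, using (4), yields
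$$
f_l(v_i)=0\quad(l<i,\ l\le e_j),\qquad
f_{i+1}(v_{i+1})=\nu_{j,i}f_i(v_i)\quad(i<e_j).\tag{5}
$$

Suppose that $f_1,\dots,f_{e_j}$ all vanish on $v_d$. They form a certificate for path $j$, and we apply it to the transitions whose state is supported on $v_1,\dots,v_{d-1}$. The restrictions of the forms to these variables are then a certificate for the unguarded loop
$$
x'_{v_1}=x_{v_1}+1,\qquad x'_{v_i}=x_{v_i}+x_{v_{i-1}}\quad(1<i<d).
$$
This is impossible, as that loop does not terminate. By (5), we conclude that $e_j=d$ and $f_d(v_d)\ne0$. Hence every $\nu_{j,i}$ is positive.

This holds for all $j$, so (4) is available for all $i\le d$ on every wire. The same induction now shows that a wire of type $(j_1,\dots,j_{d-1})$ satisfies
$$
f_d(v_d)=\nu_{j_1,1}\cdots\nu_{j_{d-1},d-1}\,f_1(v_1).
$$
Comparing two wires that share their last variable gives
$$
f_1(p_{j,i,u})=\frac{\nu_{j,i}}{\nu_{1,i}}\,f_1(a_{j,i,u}).
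$$
Thus the values (3) satisfy (2) with $\alpha_{j,i}=\nu_{j,i}/\nu_{1,i}\in\mathbb F_{>0}$. ∎

For $d=2$, the multipliers in (POS) provide $m-1$ further parameters. This matches the count in Theorem 3.3.

**Proposition 4.2.** For $d=2$, Proposition 4.1 holds for systems with $2m-2$ parameters.

*Proof.* Call the additional parameters $\beta_2,\dots,\beta_m$. Add to $S$ an unknown $y$ with $y\ge0$ and $\beta_jy\ge1$ for all $j\ge2$. This does not affect solvability, and the inequalities now force $\beta_j>0$.

When forming $S'$, also replace each product $\beta_ju$ by a new unknown $q_{j,u}$. In the loop, $q_{j,u}$ is owned by path 1, has unrestricted sign, and has $s(q_{j,u})=u-a_{j,1,u}$.

Given a certificate, the previous argument applies unchanged, and (4) also holds for $q_{j,u}$. Condition (POS) gives $f_2(v)=-\mu_jf_1(v)$ for every wire variable $v$ owned by path $j$. Since $f_1(a_{j,1,u})=f_1(u)$, we obtain
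$$
\nu_1f_1(q_{j,u})=f_2(u)-f_2(a_{j,1,u})=(\mu_j-\mu_1)f_1(u).
$$
So the values (3) solve $S$ with $\beta_j=(\mu_j-\mu_1)/\nu_1$.

Conversely, given a solution, define $f_1$ and $f_2$ as before and put $\beta_1=0$. Make two changes. First set $f_2(v)=-\beta_jf_1(v)$ for every $v$ owned by path $j$. Then set $f_1(z_h)=f_2(s(z_h))$.

We have $f_1(s(q_{j,u}))=0$, and $f_2(s(v))=\nu_jf_1(v)$ for every $v$ owned by path $j$. On that path, therefore,
$$
f_1(\boldsymbol\delta)\ge1,\qquad f_2(\boldsymbol\delta)=\nu_jf_1(\mathbf x)-\beta_j,\qquad f_2(\mathbf x)=-\beta_jf_1(\mathbf x).
$$
So $(f_1,f_2)$ is a certificate for large $k$. ∎

### 4.2 Boolean Choices

One parameter is enough to make any number of unknowns Boolean. The device is a variant of that of Matsui [12].

**Lemma 4.3.** In time polynomial in $N$, one can build a system with one parameter whose solutions, over either field, project onto exactly $\{0,1\}^N$ in the unknowns $u_1,\dots,u_N$.

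*Proof.* For $1\le i\le N$ and $1\le l<i$, take the constraints
$$
0\le u_i\le1,\qquad y_{il}\ge0,\qquad y_{il}\ge u_i+u_l-1,
$$
together with
$$
u_0=1,\qquad\sigma=\sum_{i=1}^N4^iu_i,\qquad\alpha u_0=\sigma+1,\qquad
\sum_{i=1}^N16^iu_i+2\sum_{1\le l<i\le N}4^{i+l}y_{il}\le\alpha\sigma-\sigma .
$$
The last right-hand side equals $\sigma^2$. Every Boolean vector extends to a solution, with $y_{il}=u_iu_l$.

Conversely, any solution satisfies
$$
u_iu_l-y_{il}\le\min\{u_iu_l,\ (1-u_i)(1-u_l)\}\le u_i(1-u_i).
$$
For the second inequality, use the first term of the minimum if $u_l\le1-u_i$, and the second otherwise. As $\sum_{l<i}4^l<4^i/3$, the last constraint gives
$$
0\ \ge\ \sum_i16^iu_i(1-u_i)-2\sum_{l<i}4^{i+l}(u_iu_l-y_{il})\ \ge\ \frac13\sum_i16^iu_i(1-u_i).
$$
Hence every $u_i$ is $0$ or $1$. ∎

In integer loops, the requirement that $f_1$ increase can also express a universal Boolean quantifier.

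**Lemma 4.4.** For fixed $m,d\ge2$ and either field, detection for integer loops is $\Sigma_2^p$-hard.

*Proof.* Let $\psi(\boldsymbol\xi,\boldsymbol\eta)$ be a formula in conjunctive normal form, with $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$. It is $\Sigma_2^p$-hard to decide whether some $\mathbf b\in\{0,1\}^N$ makes $\psi(\mathbf b,\cdot)$ unsatisfiable.

Apply Proposition 4.1 to the system of Lemma 4.3, leaving the surplus parameters unused. Add program variables whose values we denote by $\omega,\boldsymbol\xi,\boldsymbol\eta$. No path changes them, and the paths $j\ge2$ require them to be zero.

Path 1 requires them to lie in $[0,1]$, with $\xi_i\le\omega$ for all $i$. It also requires the literals of each clause of $\psi$ to sum to at least $\omega$, where a negated variable counts as one minus its value. To the displacement of path 1 we add the vector
$$
E=-\omega\,t_1+\sum_{i=1}^N\bigl(\xi_i\,(t_1-u_i)+(\omega-\xi_i)\,u_i\bigr).
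$$

On an integer transition of path 1, either $\omega=0$ and $E=0$, or $\omega=1$ and $\psi(\boldsymbol\xi,\boldsymbol\eta)$ holds. In the second case, if $f_1(u_i)=b_if_1(t_1)$ for a Boolean vector $\mathbf b$, then
$$
f_1(t_1+E)=f_1(t_1)\cdot\bigl|\{i:\xi_i\ne b_i\}\bigr|.\tag{6}
$$

Suppose that $\psi(\mathbf b,\cdot)$ is unsatisfiable. Take the certificate built from $\mathbf b$ in Proposition 4.1, with zero coefficients on the new variables. If $\omega=1$ then $\boldsymbol\xi\ne\mathbf b$, so (6) gives $f_1(E)\ge0$. Also $f_i(E)=0$ for $i\ge2$. The tuple is therefore a certificate for the new loop.

Conversely, a certificate for the new loop restricts to one for the old loop, by setting the new variables to zero. By (3), the numbers $b_i=f_1(u_i)/f_1(t_1)$ are Boolean. Suppose that $\psi(\mathbf b,\boldsymbol\eta)$ holds. Take the transition of path 1 with this $\boldsymbol\eta$, with $\omega=1$ and $\boldsymbol\xi=\mathbf b$, and with all old variables zero. By (6) it has $f_1(\boldsymbol\delta)=0$, a contradiction. ∎

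### 4.3 Classification

We speak of the *unbounded case* when one of $m,d$ is part of the input, and the other is either part of the input or fixed at any value that is at least $2$.

**Theorem 4.5 (real coefficients).** Let $\mathbb F=\mathbb R$.

1. For all fixed $m,d\ge2$, detection is NP-complete for rational loops and $\Sigma_2^p$-complete for integer loops.
2. In the unbounded case, detection is $\exists\mathbb R$-complete for rational loops. For integer loops it is in PSPACE, and is hard for $\exists\mathbb R$ and for $\Sigma_2^p$.

*Proof.* The upper bounds are Proposition 3.4, and $\Sigma_2^p$-hardness is Lemma 4.4. For NP-hardness, add the clauses of a propositional formula, as linear inequalities, to the system of Lemma 4.3, and apply Proposition 4.1.

For $\exists\mathbb R$-hardness, we reduce from the standard complete problem of solving a system of equations of degree at most two in $u_1,\dots,u_N$. Introduce parameters $\alpha_i,\alpha_i'$ and the constraints
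$$
u_0=1,\qquad u_i=\alpha_iu_0-\alpha_i'u_0 .
$$
Replace each monomial $u_iu_l$ by $\alpha_iu_l-\alpha_i'u_l$. Every element of $\mathbb F$ is a difference of two positive elements. So this system with $2N$ parameters is solvable over $\mathbb F$ exactly when the equations are. Apply Proposition 4.1 with $m=2N+1$ or $d=2N+1$, whichever is unbounded. ∎

**Theorem 4.6 (rational coefficients).** Let $\mathbb F=\mathbb Q$. In the unbounded case, detection for rational loops and detection for integer loops are both equivalent to $\mathrm{H10}(\mathbb Q)$ under computable many-one reductions.

*Proof.* One direction is Proposition 3.4. For the other, turn a polynomial equation into equations of degree at most two by naming its monomials. Then use the last reduction in the proof of Theorem 4.5, which is valid over $\mathbb Q$. ∎

The main result of the preprint [13] is that no algorithm decides $\mathrm{H10}(\mathbb Q)$ when the number of variables is part of the input. Given that result, the problems of Theorem 4.6 are undecidable. In particular, with rational coefficients, the theorem of [1] does not extend to arbitrarily many paths, and the bounded-depth theorem of [5] does not extend even to two paths. None of our proofs depends on [13].

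**Theorem 4.7 (two phases).** Let $d=2$ and fix $m\ge2$.

1. For either field, detection for rational loops is equivalent, under polynomial-time Turing reductions, to solvability of systems with $2m-2$ parameters.
2. For $\mathbb F=\mathbb Q$ and either domain, detection is decidable if and only if one can decide whether a semialgebraic subset of $\mathbb R^{2m-2}$, given by integer polynomials, contains a rational point.

*Proof.* Part 1 follows from Theorem 3.3 and Proposition 4.2. By the same results, it suffices to prove Part 2 for rational solvability of systems with $2m-2$ parameters.

The parameter values for which such a system is feasible over $\mathbb R$ form a semialgebraic set, which can be computed by quantifier elimination. At rational parameter values, real and rational feasibility coincide. This proves one direction.

For the other, write the given set as a finite union of sets defined by conjunctions of conditions $g\ge0$ and $g>0$. Split each of these according to the signs of the coordinates, substituting $\alpha_i$, $0$ or $-\alpha_i$ for the $i$th coordinate. Take a fresh unknown $y$ for each condition. Express $g(\boldsymbol\alpha)\ge0$ by $y\ge1\land g(\boldsymbol\alpha)y\ge0$, and $g(\boldsymbol\alpha)>0$ by $y\ge0\land g(\boldsymbol\alpha)y\ge1$. Finally, name the products of $y$ with monomials, introducing one parameter factor at a time. This gives finitely many systems with $2m-2$ parameters, one of which is solvable over $\mathbb Q$ exactly when the set has a rational point. ∎

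In particular, a complete procedure for two paths, two phases and rational coefficients would decide whether an arbitrary plane curve over $\mathbb Q$ has a rational point.

**Remark 4.8.** For $d=2$, Theorems 4.5 and 4.6 also hold when the ranking function must be $\rho=-f_2$, with no constant term, as in the basic definition of [1].

For the upper bounds, apply Lemma 2.4 with $h=\rho$. The only change in Proposition 2.5 is that a path with $e_j=2$ and $\mu_j=0$ must also satisfy $f_2(\mathbf x)\le0$ on $\bar P_j$. This adds one hull inequality per path, and the proof of Proposition 3.4 is otherwise the same. For the lower bounds, every certificate of depth 2 that we built satisfies $f_2(\mathbf x)\le0$ on all transitions with $f_1(\mathbf x)\ge0$.

The bound of $2m-2$ parameters does use the constant term, and we do not claim it for this variant.

## 5. Related Work

Termination arguments based on eventual decrease go back to Bradley, Manna and Sipma [7]. Bagnara and Mesnard [1] introduced the class studied here. Their split into zero and positive Farkas multipliers is the model for Lemma 2.4 and for our patterns. Li, Zhu and Feng [11] extended their definition to more phases.

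Leike and Heizmann [10] reduce the synthesis of multiphase ranking functions, for loops with disjunctions, to non-linear existential constraints. This gives the $\exists\mathbb R$ upper bound, which we rederive for use in the other bounds. Their method is sound but not complete for integer loops.

The closest work is that of Ben-Amram and Genaim [5], which gives the first row of our table. They also showed that a single integer path can be replaced by its hull. Corollary 2.6 extends this to several paths and to irrational coefficients. It keeps the linear forms unchanged, which matters because all paths must share them. For one path and no bound on the depth, Zhao, Zhao and Gan [16] recently proved coNP-completeness, and Genaim [9] independently gave a decision procedure for affine updates. The paper [16] also mentions companion notes on the open problems of the survey [6]; we have not seen these notes.

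For $d=1$, additional paths do not change the complexity [3]. For the lexicographic ranking functions of Bradley, Manna and Sipma, bounding the number of components gives NP-complete and $\Sigma_2^p$-complete problems [4]. The difficulty there lies in assigning many paths to few components, whereas here two paths suffice.

## 6. Conclusion and Future Work

We have extended the detection of eventual linear ranking functions, of any given depth and with real coefficients, to rational and integer loops with any number of paths. The complexity bounds are tight except for integer loops in the unbounded case. For two phases, each path after the first contributes two non-linear parameters, and these can express arbitrary polynomial conditions.

Two questions remain. The first is the exact complexity for integer loops in the unbounded case. The second is decidability with rational coefficients when both $m$ and $d$ are fixed and at least two. For $d=2$, Theorem 4.7 identifies this with a problem on rational points in fixed dimension, which we do not settle.

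## References

1. R. Bagnara and F. Mesnard. Eventual linear ranking functions. *PPDP*, 2013. arXiv:1306.1901.
2. A. M. Ben-Amram, J. J. Doménech and S. Genaim. Multiphase-linear ranking functions and their relation to recurrent sets. *SAS*, 2019. arXiv:1811.07340.
3. A. M. Ben-Amram and S. Genaim. Ranking functions for linear-constraint loops. *J. ACM* 61(4), 2014.
4. A. M. Ben-Amram and S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. *CAV*, 2015.
5. A. M. Ben-Amram and S. Genaim. On multiphase-linear ranking functions. *CAV*, 2017. arXiv:1703.07547.
6. A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.
7. A. R. Bradley, Z. Manna and H. B. Sipma. The polyranking principle. *ICALP*, 2005.
8. J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
9. S. Genaim. Deciding the existence of multiphase-linear ranking functions for affine loops. arXiv:2612.22710, 2026.
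10. J. Leike and M. Heizmann. Ranking templates for linear loops. *Logical Methods in Computer Science* 11(1:16), 2015.
11. Y. Li, G. Zhu and Y. Feng. The L-depth eventual linear ranking functions for single-path linear constraint loops. *TASE*, 2016.
12. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization* 9, 1996.
13. OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, September 2026.
14. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Computation* 13, 1992.
15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. Y. Zhao, T. Zhao and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.
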